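# ON NEAR-MINIMAXITY OF THE LIKELIHOOD RATIO CRITERION WITH A REDUCED SET OF GAUSSIAN ALTERNATIVES

Claude

*Autonomous unpublished manuscript*

A centered Gaussian vector with $n$ independent components is to be detected in white Gaussian noise of known power. Its vector of intensities lies in an arbitrary given set $\mathcal E$. It is proved that $\mathcal E$ always has an at most countable subset on which the likelihood ratio criterion, with a suitable level for each point, has both error probabilities at most twice those of the minimax test. No increase of the signal power is needed. If an additive error of order $\delta\in[e^{-n},1/e]$ is allowed, then $\exp\{O(\sqrt{n\ln(1/\delta)})\}$ points suffice. The order of this exponent is optimal when $\ln(1/\delta)$ lies between a large constant and a small multiple of $n$. In contrast, the criterion with one common level on the whole of $\mathcal E$ can be asymptotically powerless where the minimax errors are small.

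## § 1. Introduction

**1. Minimax detection.** From an observation $\mathbf y\in\mathbb R^n$ one has to decide between the hypotheses
$$
\mathcal H_0:\ \mathbf y=\boldsymbol\xi,\qquad \mathcal H_1:\ \mathbf y=\mathbf s+\boldsymbol\xi. \tag{1}
$$
All variables $\xi_i\sim\mathcal N(0,1)$ and $s_i\sim\mathcal N(0,\sigma_i^2)$ are independent. The vector $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_n)$ is an unknown point of a nonempty set $\mathcal E\subseteq\mathbb R^n_+\setminus\{\mathbf 0\}$. Let $\mathbf P_0,\mathbf P_{\boldsymbol\sigma}$ be the distributions of $\mathbf y$, let $p_0,p_{\boldsymbol\sigma}$ be their densities, and put $\ell_{\boldsymbol\sigma}=p_{\boldsymbol\sigma}/p_0$. Then
$$
r(\mathbf y,\boldsymbol\sigma)=\ln\ell_{\boldsymbol\sigma}(\mathbf y)=\frac12\sum_{i=1}^n\frac{\sigma_i^2y_i^2}{1+\sigma_i^2}-\frac12\sum_{i=1}^n\ln(1+\sigma_i^2). \tag{2}
$$

A test is a measurable function $\varphi(\mathbf y)\in[0,1]$, the probability of deciding for $\mathcal H_1$. Its false alarm and miss probabilities are $\alpha(\varphi)=\mathbf E_0\varphi$ and $\beta(\varphi,\boldsymbol\sigma)=\mathbf E_{\boldsymbol\sigma}(1-\varphi)$. Put
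$$
\beta(\varphi,\mathcal E)=\sup_{\boldsymbol\sigma\in\mathcal E}\beta(\varphi,\boldsymbol\sigma),\qquad 
\beta(\alpha,\mathcal E)=\inf_{\alpha(\varphi)\le\alpha}\beta(\varphi,\mathcal E).
$$
If a test accepts $\mathcal H_0$ exactly on a region $\mathcal A$, we write $\mathcal A$ in place of $\varphi$.

The tests with $\alpha(\varphi)\le\alpha$ form a convex weak-* compact set. Hence the infimum is attained, and the minimax theorem [17] gives
$$
\beta(\alpha,\mathcal E)=\sup_\pi\beta(\alpha,\pi). \tag{3}
$$
Here $\pi$ runs over finitely supported priors on $\mathcal E$, and $\beta(\alpha,\pi)$ is the Neyman–Pearson miss probability for the mixture $p_\pi=\int p_{\boldsymbol\sigma}\,d\pi$.

**2. Likelihood ratio criterion with a reduced set.** Take a subset $\mathcal E_1\subseteq\mathcal E$ and levels $A(\boldsymbol\sigma)\in[-\infty,\infty]$. The likelihood ratio criterion accepts $\mathcal H_0$ on the region
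$$
\mathcal A=\{\mathbf y:\ 2r(\mathbf y,\boldsymbol\sigma)\le A(\boldsymbol\sigma)\ \text{ for all }\boldsymbol\sigma\in\mathcal E_1\}. \tag{4}
$$
Decreasing any $|y_i|$ does not take a point out of this region. Therefore, as noted in [1, § 2],
$$
\mathbf P_{\boldsymbol\sigma}(\mathcal A)\le\mathbf P_{\boldsymbol\lambda}(\mathcal A)\qquad\text{if }\lambda_i\le\sigma_i\text{ for all }i. \tag{5}
$$

Burnashev [1] asked when a smaller set can stand in for $\mathcal E$ with no deterioration of the error probabilities. He showed that non-minimal points may be discarded, and gave sufficient conditions for one point to be enough. For the set $\sum\sigma_i^2\ge nR^2$ he showed that the criterion (4) with $n$ points attains the best logarithmic asymptotics of the miss probability [1, § 6]. Replacement by one point in the sense of error exponents is also studied in [2, 3].

This leaves two questions. For which sets $\mathcal E$ is some criterion (4) as good as the minimax test? How many points does it need?

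**3. Main results.** Up to a factor of two, the answer to the first question is "for all sets". Moreover, any test can be matched at all alternatives simultaneously.

**Theorem 1.** *Let $\mathcal E$ be any set, $\varphi$ any test, and $0<\varepsilon<1$.*

*1) There are an at most countable set $\mathcal E_1\subseteq\mathcal E$ and levels for which the region (4) satisfies*
$$
\alpha(\mathcal A)\le\frac{\alpha(\varphi)}{1-\varepsilon},\qquad 
\beta(\mathcal A,\boldsymbol\sigma)\le\frac{\beta(\varphi,\boldsymbol\sigma)}{\varepsilon}\quad\text{for all }\boldsymbol\sigma\in\mathcal E. \tag{6}
$$

*2) For another choice of such a set and levels,*
$$
\sum_{\boldsymbol\sigma\in\mathcal E_1}\mathbf P_0\{2r(\mathbf y,\boldsymbol\sigma)>A(\boldsymbol\sigma)\}\le\frac{\alpha(\varphi)}{\varepsilon},\qquad
\beta(\mathcal A,\boldsymbol\sigma)\le\beta(\varphi,\boldsymbol\sigma)+\varepsilon\quad\text{for all }\boldsymbol\sigma\in\mathcal E. \tag{7}
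$$

*Both statements hold for any probability measure $\mathbf P_0$ on a countably generated $\sigma$-algebra and any family of probability measures $\mathbf P_{\boldsymbol\sigma}\ll\mathbf P_0$.*

The factor two is the case $\varepsilon=1/2$ of (6). Now suppose that in a sequence of problems some tests $\varphi$ have both errors tending to zero. By (7) with $\varepsilon=\sqrt{\alpha(\varphi)}$, the same is true of suitable criteria (4), even when the false alarm probability is estimated by the union bound.

The remaining theorems concern the model (1). The next one answers the second question.

**Theorem 2.** *Let $0<\delta\le1/e$, $L=\ln(1/\delta)$ and $K=\max\{\sqrt{nL},L\}$. For any set $\mathcal E$, any test $\varphi$ and $0<\varepsilon<1$, there is a set $\mathcal E_1\subseteq\mathcal E$ with $|\mathcal E_1|\le e^{100K}$ and the following properties.*

*1) For suitable levels, the region (4) satisfies*
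$$
\alpha(\mathcal A)\le\frac{\alpha(\varphi)+\delta}{1-\varepsilon},\qquad 
\beta(\mathcal A,\boldsymbol\sigma)\le\frac{\beta(\varphi,\boldsymbol\sigma)+2\delta}{\varepsilon}\quad\text{for all }\boldsymbol\sigma\in\mathcal E. \tag{8}
$$

*2) For all $0<\alpha<1-2\delta$,*
$$
\beta(\alpha+2\delta,\mathcal E)-\delta\le\beta(\alpha,\mathcal E_1)\le\beta(\alpha,\mathcal E). \tag{9}
$$

In [1] the false alarm probability is prescribed. It can be kept unchanged at the price of a logarithmic factor in the miss probability.

**Theorem 3.** *Let $\mathcal E$ be any set, $0<\alpha\le1/2$, $\beta=\beta(\alpha,\mathcal E)$ and $\Lambda=\ln\frac4{\alpha\beta}$. There is a criterion (4) with $\ln|\mathcal E_1|\le300\max\{\sqrt{n\Lambda},\Lambda\}$ such that*
$$
\alpha(\mathcal A)\le\alpha,\qquad \beta\le\beta(\mathcal A,\mathcal E)\le73\,\Lambda\,\beta .
$$
*In particular, along any sequence of problems with $\beta\to0$ and $\ln\ln(4/\alpha)=o(\ln(1/\beta))$,*
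$$
\ln\beta(\mathcal A,\mathcal E)=(1+o(1))\ln\beta(\alpha,\mathcal E). \tag{10}
$$

Theorem 4 in § 5 shows that the order $\sqrt{nL}$ is necessary for each of (8) and (9), when $L$ lies between a large constant and a small multiple of $n$. In the same example, for fixed $L$, the criterion with $\mathcal E_1=\mathcal E$ and a common level is asymptotically powerless. So reduction can turn a useless criterion into a nearly minimax one.

**4. Earlier work.** Optimality of generalized likelihood ratio tests in the sense of error exponents is classical for finite alphabets and for families satisfying additional conditions [4, 5]. Levels depending on the parameter appear in this setting in [6]. In high dimensions, tests based on maxima are known to be suboptimal in some regimes. There they are replaced by other statistics or combined with them [7–9]. For arbitrary sets of mean shifts, [10] gives a lower bound on the detection radius that is sharp up to a constant under regularity conditions. I do not know of an earlier bound like (6), with no assumption on the set and no loss in signal power.

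Several ideas below have precedents.

- The successive selection in § 2 is related to Feinstein's maximal codes [11] and to the Córdoba–Fefferman covering argument [12]. The new step is the choice of levels in Lemma 1.
- A maximum over a *random* set can imitate a mixture by the Poisson representation [13]. That controls errors on average over the set, whereas (6) concerns one set and all alternatives.
- The proof of (9) uses the sampling argument of channel resolvability [14].
- Lemma 6 adapts Nazarov's estimate of the Gaussian perimeter of polytopes; see [15, 16]. The exponent $\sqrt n$ also arises there in approximating a ball by half-spaces.

Theorems 1, 2 and 3 are proved in §§ 2, 3 and 4. The example is in § 5, and auxiliary estimates are in the Appendix.

## § 2. Reduction of an arbitrary set $\mathcal E$

**1. Choice of one level.** The construction rests on the following fact.

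**Lemma 1.** *Let $\mathbf P\ll\mathbf P_0$ be a probability measure with finite density $\ell$, and let $g$ be a bounded measurable function. There is $u\in[0,\infty]$ such that*
$$
\int_{\{\ell>u\}}g\,d\mathbf P_0\ \ge\ 0\ \ge\ \int_{\{\ell\le u\}}g\,d\mathbf P. \tag{11}
$$

*Proof.* The function $\Psi(w)=\int_{\{\ell>w\}}g\,d\mathbf P_0$ is right-continuous, and $\Psi(\infty)=0$. Put
$$
u=\inf\{w\in[0,\infty]:\Psi(w)\ge0\}.
$$
Then $\Psi(u)\ge0$, which is the left inequality. Also $\Psi(w)<0$ for $w<u$. Since $\ell=\int_0^\infty\mathbf 1\{\ell>w\}\,dw$, Fubini's theorem gives
$$
\int_{\{\ell\le u\}}g\,\ell\,d\mathbf P_0=\int_0^u[\Psi(w)-\Psi(u)]\,dw\le0.\qquad\triangle
$$

**2. Proof of Theorem 1.** The space $L^1(\mathbf P_0)$ is separable. So there is a finite or infinite sequence of distinct points $\boldsymbol\sigma_j\in\mathcal E$ whose distributions are dense in $\{\mathbf P_{\boldsymbol\sigma}:\boldsymbol\sigma\in\mathcal E\}$ in total variation. Let $\mathcal A_0$ be the whole space, and put
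$$
\mathcal A_j=\mathcal A_{j-1}\cap\{\ell_{\boldsymbol\sigma_j}\le u_j\},\qquad \mathcal D_j=\mathcal A_{j-1}\setminus\mathcal A_j,\qquad \mathcal A=\bigcap_j\mathcal A_j.
$$
The region $\mathcal A$ has the form (4) with $A(\boldsymbol\sigma_j)=2\ln u_j$. Its complement is the disjoint union of the sets $\mathcal D_j$.

1) Choose $u_j$ by Lemma 1 with $\mathbf P=\mathbf P_{\boldsymbol\sigma_j}$ and $g=(\varphi-1+\varepsilon)\mathbf 1_{\mathcal A_{j-1}}$. The inequalities (11) become
$$
(1-\varepsilon)\mathbf P_0(\mathcal D_j)\le\int_{\mathcal D_j}\varphi\,d\mathbf P_0,\qquad
\varepsilon\,\mathbf P_{\boldsymbol\sigma_j}(\mathcal A_j)\le\int_{\mathcal A_j}(1-\varphi)\,d\mathbf P_{\boldsymbol\sigma_j}\le\beta(\varphi,\boldsymbol\sigma_j). \tag{12}
$$
Summing the first one over $j$ gives the bound for $\alpha(\mathcal A)$. Since $\mathcal A\subseteq\mathcal A_j$, the second one gives the miss bound at every $\boldsymbol\sigma_j$. Both sides of that bound are continuous in total variation, so it holds on all of $\mathcal E$.

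2) Take instead $g=\varphi\mathbf 1_{\mathcal A_{j-1}}-\varepsilon$. Then (11) gives
$$
\varepsilon\,\mathbf P_0\{\ell_{\boldsymbol\sigma_j}>u_j\}\le\int_{\mathcal D_j}\varphi\,d\mathbf P_0,\qquad \int_{\mathcal A_j}\varphi\,d\mathbf P_{\boldsymbol\sigma_j}\le\varepsilon .
$$
The second inequality implies $\mathbf P_{\boldsymbol\sigma_j}(\mathcal A_j)\le\beta(\varphi,\boldsymbol\sigma_j)+\varepsilon$. Summation and continuity now give (7). $\triangle$

**3. Finite sets.** To obtain a finite set, we use only points at which the miss bound is violated by a definite amount.

**Lemma 2.** *Let the alternatives $\mathbf P_{\boldsymbol\sigma}\ll\mathbf P_0$ have densities $p_{\boldsymbol\sigma}$ on $\mathbb R^n$. Suppose that a measurable set $\mathcal A_0$, a probability density $\mu$ and numbers $U,\delta>0$ satisfy*
$$
\mathbf P_{\boldsymbol\sigma}\{\mathbf y\in\mathcal A_0:\ p_{\boldsymbol\sigma}(\mathbf y)>U\mu(\mathbf y)\}\le\delta/2\qquad\text{for all }\boldsymbol\sigma\in\mathcal E.
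$$
*Then for any test $\varphi$ and $0<\varepsilon<1$ there is a region (4) with at most $2U/\delta$ points whose intersection $\mathcal A$ with $\mathcal A_0$ satisfies*
$$
\alpha(\mathcal A)\le\alpha(\mathcal A_0)+\frac{\alpha(\varphi)}{1-\varepsilon},\qquad 
\beta(\mathcal A,\boldsymbol\sigma)\le\frac{\beta(\varphi,\boldsymbol\sigma)}\varepsilon+\delta\quad\text{for all }\boldsymbol\sigma\in\mathcal E.
$$

*Proof.* Run the construction of part 1 starting from $\mathcal A_0$. At step $j$ choose any $\boldsymbol\sigma_j\in\mathcal E$ with
$$
\mathbf P_{\boldsymbol\sigma_j}(\mathcal A_{j-1})>\beta(\varphi,\boldsymbol\sigma_j)/\varepsilon+\delta,
$$
and stop if there is none. By (12),
$$
\delta<\mathbf P_{\boldsymbol\sigma_j}(\mathcal D_j)\le\frac\delta2+U\int_{\mathcal D_j}\mu\,d\mathbf y .
$$
The sets $\mathcal D_j$ are disjoint, so there are at most $2U/\delta$ steps. The miss bound is the stopping condition. The false alarm bound follows by summing the first inequality in (12). $\triangle$

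*Remark 1.* Some loss in Theorem 1 is unavoidable. For $\mathcal E=\{(1,0),(0,1)\}$ the uniform prior is least favorable by symmetry. For $0<\alpha<1$ the minimax test is therefore unique up to null sets, with acceptance region $e^{y_1^2/4}+e^{y_2^2/4}\le\mathrm{const}$. The regions (4) are rectangles, possibly unbounded, so none of them is exactly minimax. The best constant for the model (1) is not determined here.

*Remark 2.* The levels are defined through the test $\varphi$ and integrals over $\mathbb R^n$. No claim is made that they can be computed efficiently. The proof also uses the fact that $\mathcal H_0$ is simple.

## § 3. Size of the reduced set

**1. Weak signals.** In the notation of Theorem 2, put $\theta=L/K$. Then
$$
\theta\le1,\qquad n\theta^2\le L,\qquad \theta\sqrt{nL}\le L.
$$
Consider the ball
$$
\mathcal B=\{\mathbf y:\ |\mathbf y|^2\le R\},\qquad R=n+2\sqrt{nL}+2L. \tag{13}
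$$
By (20) in the Appendix, $\alpha(\mathcal B)\le\delta$. Since $\ln(1+\theta)\ge\theta-\theta^2/2$, we also have
$$
\theta R-n\ln(1+\theta)\le 5L. \tag{14}
$$
Call a vector $\boldsymbol\lambda\in\mathbb R_+^n$ *weak* if $\mathbf P_{\boldsymbol\lambda}(\mathcal B)\ge\delta$.

**Lemma 3.** *Let $U=e^{88K}$. There is a probability density $\mu$ such that $\mathbf P_{\boldsymbol\lambda}\{p_{\boldsymbol\lambda}>U\mu\}\le\delta^3$ for every weak $\boldsymbol\lambda$.*

*Proof.* For a weak $\boldsymbol\lambda$, the exponential Chebyshev inequality gives
$$
e^{-L}\le\mathbf P_{\boldsymbol\lambda}(\mathcal B)\le e^{\theta R/2}\prod_{i=1}^n(1+\theta+\theta\lambda_i^2)^{-1/2}.
$$
We have $1+\theta+\theta\lambda_i^2\ge(1+\theta)(1+\theta\lambda_i^2/2)$. Together with (14), this yields
$$
\sum_{i=1}^n\ln(1+\theta\lambda_i^2/2)\le7L.
$$
Put $\mu(\mathbf y)=\prod_i m(y_i)$, where $m$ is the density from Lemma 5 in the Appendix. By that lemma,
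$$
\mathbf E_{\boldsymbol\lambda}(p_{\boldsymbol\lambda}/\mu)^\theta\le e^{n\theta^2}\prod_{i=1}^n(1+\theta\lambda_i^2/2)^{12}\le e^{85L}.
$$
Since $U^\theta=e^{88L}$, Markov's inequality completes the proof. $\triangle$

**2. Proof of (8).** The ball $\mathcal B$ detects all signals that are not weak, but it need not be one of the ellipsoids generated by $\mathcal E$. We therefore use it only in the comparison test, and weaken each signal without changing its ellipsoids.

For $\boldsymbol\sigma\in\mathcal E$ and $0\le\gamma\le1$, define $\boldsymbol\sigma(\gamma)\le\boldsymbol\sigma$ by
$$
\frac{\sigma_i^2(\gamma)}{1+\sigma_i^2(\gamma)}=\gamma\,\frac{\sigma_i^2}{1+\sigma_i^2},\qquad i=1,\dots,n.
$$
By (2),
$$
r(\mathbf y,\boldsymbol\sigma(\gamma))=\gamma\,r(\mathbf y,\boldsymbol\sigma)+\mathrm{const}. \tag{15}
$$
If $\boldsymbol\sigma$ is weak, put $\tilde{\boldsymbol\sigma}=\boldsymbol\sigma$. Otherwise $\mathbf P_{\boldsymbol\sigma}(\mathcal B)<\delta<\mathbf P_0(\mathcal B)$. By continuity there is then $\gamma\in(0,1)$ with $\mathbf P_{\boldsymbol\sigma(\gamma)}(\mathcal B)=\delta$, and we put $\tilde{\boldsymbol\sigma}=\boldsymbol\sigma(\gamma)$.

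In both cases $\tilde{\boldsymbol\sigma}$ is weak, and the test $\psi=\max\{\varphi,1-\mathbf 1_{\mathcal B}\}$ satisfies
$$
\alpha(\psi)\le\alpha(\varphi)+\delta,\qquad\beta(\psi,\tilde{\boldsymbol\sigma})\le\beta(\varphi,\boldsymbol\sigma)+\delta .
$$
Apply Lemma 2 to $\psi$ and the set $\{\tilde{\boldsymbol\sigma}:\boldsymbol\sigma\in\mathcal E\}$, with $\mathcal A_0=\mathbb R^n$ and with $\mu,U$ from Lemma 3. We obtain a region $\mathcal A$ with at most $2U/\delta\le e^{90K}$ points and with the required false alarm probability.

By (15), after a change of levels $\mathcal A$ is a region (4) for the corresponding points of $\mathcal E$. By (5), for every $\boldsymbol\sigma\in\mathcal E$,
$$
\mathbf P_{\boldsymbol\sigma}(\mathcal A)\le\mathbf P_{\tilde{\boldsymbol\sigma}}(\mathcal A)\le\frac{\beta(\varphi,\boldsymbol\sigma)+\delta}{\varepsilon}+\delta.
$$
This proves (8).

**3. Proof of (9).** The right inequality is obvious. Let $\mathcal E'$ be the set of weak points of $\mathcal E$. If $\mathcal E'$ is empty, the test $\mathcal B$ gives $\beta(\delta,\mathcal E)\le\delta$, and any single point satisfies (9). Otherwise, combining a minimax test for $\mathcal E'$ with $\mathcal B$ gives
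$$
\beta(a+\delta,\mathcal E)\le\max\{\beta(a,\mathcal E'),\delta\}. \tag{16}
$$

Fix $a\in(0,1)$. By (3) there is a prior $\pi$ on $\mathcal E'$ with $\beta(a,\pi)\ge\beta(a,\mathcal E')-\delta/4$. Draw $N=\lceil U\delta^{-4}\rceil$ independent points from $\pi$, and let $\hat\pi$ be their empirical distribution.

Split each density $p_{\boldsymbol\lambda}$ into $p_{\boldsymbol\lambda}\mathbf 1\{p_{\boldsymbol\lambda}\le U\mu\}$ and a remainder. By Lemma 3 the remainder has mass at most $\delta^3$. At every $\mathbf y$, the sample mean of the first parts has variance at most $U\mu p_\pi/N$. Hence
$$
\mathbf E\int|p_{\hat\pi}-p_\pi|\,d\mathbf y\le2\delta^3+\sqrt{U/N}\int\sqrt{\mu p_\pi}\,d\mathbf y\le2\delta^3+\delta^2\le\frac{3\delta}4 .
$$
So some sample satisfies $\beta(a,\hat\pi)\ge\beta(a,\mathcal E')-\delta$.

Take such a sample for each $a\in\{\delta,2\delta,\dots\}\cap(0,1)$. These samples contain at most $2U\delta^{-5}\le e^{94K}$ points in all. Add the new points to the set constructed for (8), with level $+\infty$. The resulting set $\mathcal E_1$ has at most $e^{100K}$ points.

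Given $\alpha$, choose a grid point $a\in[\alpha,\alpha+\delta]$. By (16),
$$
\beta(\alpha+2\delta,\mathcal E)\le\beta(a,\mathcal E_1)+\delta\le\beta(\alpha,\mathcal E_1)+\delta.
$$
Theorem 2 is proved. $\triangle$

**4. Dependent components.** If the ball itself may be used in the criterion, independence of the signal components is not needed.

**Proposition 1.** *Let $\mathbf s\sim\mathcal N(\mathbf 0,S)$ in (1), where $S$ belongs to an arbitrary set $\mathcal E$ of covariance matrices. Let $\varphi,\varepsilon,\delta,K$ be as in Theorem 2. There is a region (4) with at most $e^{8K}$ points whose intersection with $\mathcal B$ satisfies (8).*

*Proof.* Computing in an eigenbasis of $S$, we get
$$
\mathbf E_S\big[\ell_S^\theta e^{-\theta|\mathbf y|^2/2}\big]=\det(I+S)^{-\theta/2}(1+\theta)^{-n/2}\le(1+\theta)^{-n/2}.
$$
For $U=e^{6K}$, Markov's inequality and (14) give
$$
\mathbf P_S\{\mathbf y\in\mathcal B:\ell_S>U\}\le U^{-\theta}e^{5L/2}\le\delta^3.
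$$
Apply Lemma 2 with $\mathcal A_0=\mathcal B$ and $\mu=p_0$. $\triangle$

## § 4. Prescribed false alarm probability. Asymptotic equality (10)

We first show that a small decrease of $\alpha$ at most doubles the minimax miss probability, whatever $n$ and $\mathcal E$ are. In the notation of Theorem 3, $\beta>0$ because the measures are equivalent, and $\Lambda\ge\ln8>2$.

**Lemma 4.** *If $\kappa=1/(18\Lambda)$, then $\beta((1-\kappa)\alpha,\mathcal E)\le2\beta$.*

*Proof.* Put $a=(1-\kappa)\alpha\ge\alpha/2$. By (3) it suffices to show that $b=\beta(a,\pi)\le2\beta$ for every finitely supported prior $\pi$. We may assume $b\ge\beta$.

Let $\ell=p_\pi/p_0$ and $F(x)=\mathbf P_0\{\ln\ell\le x\}$. The function $\ell$ is analytic and not constant, so $F$ is continuous. By (2), $\ln\ell$ is convex in $\mathbf y$. Marginals of log-concave functions are log-concave [18], so $F$ is log-concave.

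Choose $t$ with $F(t)=1-a$. By the Neyman–Pearson lemma,
$$
b=\mathbf E_0[\ell;\ \ln\ell\le t]=\int_{-\infty}^te^x[F(t)-F(x)]\,dx.
$$
In particular, $e^t\ge b\ge\beta$. For $t_1=\ln(2/a)$, Markov's inequality gives $F(t_1)\ge1-a/2$. Hence
$$
0<t_1-t\le\Lambda,\qquad\ln F(t_1)-\ln F(t)\ge a/2.
$$
By log-concavity, $F(x)\le F(t)e^{-\eta(t-x)}$ for $x\le t$, where $\eta=a/(2\Lambda)\le1/8$. Therefore
$$
b\ge e^t(1-a)\frac{\eta}{1+\eta}\ge\frac{\alpha e^t}{9\Lambda}.
$$
The test with threshold $e^t$ minimizes the miss probability under $p_\pi$ plus $e^t$ times the false alarm probability. It follows that
$$
\beta\ge\beta(\alpha,\pi)\ge b-e^t(\alpha-a)\ge b(1-9\Lambda\kappa)=b/2.\qquad\triangle
$$

*Proof of Theorem 3.* Let $\varphi$ be a minimax test of level $(1-\kappa)\alpha$. Apply Theorem 2 with $\varepsilon=\kappa/2$ and $\delta=\kappa\alpha\beta/2$. By (8) and Lemma 4,
$$
\alpha(\mathcal A)\le\frac{(1-\kappa)\alpha+\kappa\alpha/2}{1-\kappa/2}=\alpha,\qquad
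\beta(\mathcal A,\mathcal E)\le36\Lambda(2+\kappa\alpha)\beta\le73\Lambda\beta .
$$
Also $\ln(1/\delta)=\Lambda+\ln(9\Lambda)\le3\Lambda$, which gives the bound on $|\mathcal E_1|$. Under the assumptions for (10) we have $\ln(73\Lambda)=o(\ln(1/\beta))$, and (10) follows. $\triangle$

## § 5. An example. Lower bounds

Let $c=10^{-8}$, $v=1/100$, $12\le L\le c^2n$ and $k=\lceil800\sqrt{nL}\,\rceil$. These constants are not optimized. Let $\mathcal E$ consist of all vectors with $\sigma_i^2=v$ in exactly $k$ coordinates and $\sigma_i=0$ in the others.

**Theorem 4.** *This set has the following properties.*

*1) $\beta(e^{-L},\mathcal E)\le e^{-L}$.*

*2) Every criterion (4) with $\ln|\mathcal E_1|\le c\sqrt{nL}$ and $\alpha(\mathcal A)\le e^{-L/2}$ has $\beta(\mathcal A,\mathcal E)>1/2$.*

*3) For $\delta=e^{-82L}$ we have $\beta(3\delta,\mathcal E)>1/2$, while $\beta(\delta,\mathcal E_1)\le\delta$ for every $\mathcal E_1\subseteq\mathcal E$ with $\ln|\mathcal E_1|\le c\sqrt{nL}$.*

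*4) Let $L$ be fixed and $n\to\infty$. The criterion (4) with $\mathcal E_1=\mathcal E$ and a common level satisfies $\alpha(\mathcal A)+\beta(\mathcal A,\mathcal E)\ge1-o(1)$, uniformly in the level.*

By part 1, the bound (8) with $\varepsilon=1/2$ and $\delta=e^{-L}$ gives a criterion with errors at most $4e^{-L}$ and $6e^{-L}$. By part 2, any such criterion needs more than $e^{c\sqrt{nL}}$ points. Part 3 gives a lower bound of the same order for (9).

*Proof.* 1) For $\boldsymbol\sigma\in\mathcal E$ we have $\mathbf E_{\boldsymbol\sigma}|\mathbf y|^2=n+kv\ge n+8\sqrt{nL}$. All variances are at most 2, so (20) gives
$$
\mathbf P_{\boldsymbol\sigma}\{|\mathbf y|^2\le n+4\sqrt{nL}\}\le e^{-L}.
$$
Thus the ball (13) has both errors at most $e^{-L}$.

2) Put $q=2k/n$ and $t=qv$. Since $k\le900\sqrt{nL}$, we have $q<1/2$ and $t\le18\sqrt{L/n}$. Let $\phi_w$ denote the density of $\mathcal N(0,1+w)$. Let $\mathbf Q$ be the distribution with independent coordinates of density $f=(1-q)\phi_0+q\phi_v$.

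Under $\mathbf Q$, the number of coordinates carrying a signal is binomial with mean $2k$. By Chebyshev's inequality it is smaller than $k$ with probability at most $2/k$. Hence (5) gives, for any region (4),
$$
\beta(\mathcal A,\mathcal E)\ge\mathbf Q(\mathcal A)-2/k. \tag{17}
$$

We compare $\mathbf Q$ with $\mathbf P^{(t)}=\mathcal N(\mathbf 0,(1+t)I)$. For $|w|,|w'|<1$, direct integration gives
$$
\int\phi_w\phi_{w'}/\phi_0=(1-ww')^{-1/2}. \tag{18}
$$
Let $V$ equal $v$ with probability $q$ and $0$ otherwise. Let $Z,Z'$ be independent copies of $(V-t)/(1+t)$. Then $\mathbf EZ=0$, $|Z|\le v$ and $\mathbf EZ^2\le tv$. Use (18) after rescaling, together with $(1-x)^{-1/2}\le1+x/2+x^2$ for $|x|\le1/2$. This gives
$$
\int f^2/\phi_t=\mathbf E(1-ZZ')^{-1/2}\le1+t^2v^2.
$$
Since $nt^2v^2\le L/20$, the Cauchy–Schwarz inequality yields
$$
\mathbf Q(\mathcal A^c)^2\le e^{L/20}\,\mathbf P^{(t)}(\mathcal A^c). \tag{19}
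$$

Now apply Lemma 6 of the Appendix with $G=2c\sqrt{nL}\le k$. The thresholds $x_j$ there are positive because $\alpha(\mathcal A)<1$. We have
$$
t(\sqrt{kG}+G)\le2t\sqrt{kG}\le36\sqrt{1800c}\,L\le L/5,\qquad|\mathcal E_1|e^{-G}\le e^{-c\sqrt{nL}}\le e^{-L}.
$$
Thus $\mathbf P^{(t)}(\mathcal A^c)\le2e^{-3L/10}$. By (19), $\mathbf Q(\mathcal A^c)^2\le2e^{-L/4}<1/9$. By (17), $\beta(\mathcal A,\mathcal E)>2/3-2/k>1/2$.

3) Let $\pi$ be uniform on $\mathcal E$, and let $W$ be the size of the intersection of two independent supports drawn from $\pi$. By [19, Theorem 4], exponential moments of the hypergeometric variable $W$ do not exceed those of the binomial law with parameters $k$ and $k/n$. So (18) gives
$$
\mathbf E_0(p_\pi/p_0)^2=\mathbf E(1-v^2)^{-W/2}\le e^{k^2v^2/n}\le e^{81L}.
$$
By the Cauchy–Schwarz inequality, a test of level $3\delta$ has average power at most $(3\delta e^{81L})^{1/2}<1/2$. This is the first assertion.

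For the second, reject $\mathcal H_0$ when $\ell_{\boldsymbol\sigma}>1$ for some $\boldsymbol\sigma\in\mathcal E_1$. By Markov's inequality the two errors on $\mathcal E_1$ are at most $|\mathcal E_1|\rho$ and $\rho$, where
$$
\rho=\mathbf E_0\sqrt{\ell_{\boldsymbol\sigma}}=\Big(1+\frac{v^2}{4(1+v)}\Big)^{-k/4}\le e^{-0.0048\sqrt{nL}} .
$$
Since $\sqrt{nL}\ge L/c$, both are at most $\delta$.

4) With a common level, the criterion depends only on the sum of the $k$ largest values $y_i^2$. Define $\tau$ by $\mathbf P\{|\xi_1|>\tau\}=q$, so that $\tau\to\infty$. Put $y_i^*=y_i\mathbf 1\{|y_i|>\tau\}$.

Under each of $\mathbf P_0$ and $\mathbf Q$, at least $k$ of the values $|y_i|$ exceed $\tau$ with probability at least $1-2/k$. On that event the criterion makes the same decision for $\mathbf y$ and $\mathbf y^*$.

Let $g=\phi_v(\xi_1)/\phi_0(\xi_1)-1$. Then $\mathbf Eg=0$, and $\mathbf Eg^2<\infty$ by (18). The $\chi^2$-divergence of the law of $y_1^*$ under $\mathbf Q$ from its law under $\mathbf P_0$ equals
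$$
q^2\,\mathbf E[g^2;|\xi_1|>\tau]+\frac{q^2}{1-q}\big(\mathbf E[g;|\xi_1|>\tau]\big)^2=o(q^2)=o(1/n).
$$
So the total variation distance between the two laws of $\mathbf y^*$ tends to zero. Hence $\mathbf Q(\mathcal A)\ge\mathbf P_0(\mathcal A)-o(1)$, and (17) completes the proof. $\triangle$

## APPENDIX

**1. Tails of quadratic forms.** Let $a_i\ge0$ be not all zero, let $|\mathbf a|^2=\sum a_i^2$, and put $Y=\sum a_i(\xi_i^2-1)$. By [20, Lemma 1], for $x>0$,
$$
\mathbf P\{Y\ge2|\mathbf a|\sqrt x+2x\max_i a_i\}\le e^{-x},\qquad\mathbf P\{Y\le-2|\mathbf a|\sqrt x\}\le e^{-x}. \tag{20}
$$

**2. A one-dimensional integral.** As before, $\phi_w$ is the density of $\mathcal N(0,1+w)$. Let $h(y)=[\pi(1+y^2)]^{-1}$ be the Cauchy density.

**Lemma 5.** *Let $0<\theta\le1$ and $m=(\phi_0+\theta h)/(1+\theta)$. For every $w\ge0$,*
$$
J=\int\phi_w^{1+\theta}m^{-\theta}\,dy\le e^{\theta^2}(1+\theta w/2)^{12}.
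$$

*Proof.* Put $x=\theta w$, and note that $(1+\theta)^\theta\le e^{\theta^2}$. If $x\le1/2$, use $m\ge\phi_0/(1+\theta)$ to get
$$
Je^{-\theta^2}\le(1+w)^{-\theta/2}(1-x)^{-1/2}\le e^x\le(1+x/2)^3.
$$

If $x>1/2$, use $m\ge\theta h/(1+\theta)$. Since $y^2e^{-y^2/(2+2w)}\le2(1+w)/e$, we have $\phi_w/h\le3\sqrt{1+w}$. Also $1/\theta<2w$ and $(1+w)^\theta\le1+x$. Therefore
$$
Je^{-\theta^2}\le\big[6(1+w)^{3/2}\big]^\theta\le6(1+x)^{3/2}\le(1+x/2)^{12}.
$$
The last step uses $6<(5/4)^9$ and $1+x\le(1+x/2)^2$. $\triangle$

**3. Dilation of an intersection of cylinders.** As in § 5, let $\mathbf P^{(t)}=\mathcal N(\mathbf 0,(1+t)I)$.

**Lemma 6.** *Let $B_1,\dots,B_N$ be $k$-element subsets of $\{1,\dots,n\}$, and put $S_j=\sum_{i\in B_j}y_i^2$. Let $\mathcal A=\bigcap_j\{S_j\le x_j\}$, where all $x_j>0$. For any $t,G>0$,*
$$
\mathbf P^{(t)}(\mathcal A^c)\le M\big[\mathbf P_0(\mathcal A^c)+Ne^{-G}\big],\qquad M=e^{t(\sqrt{kG}+G)}.
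$$

*Proof.* Let $X\sim\chi_k^2$ have density $f_k$, and put $g(x)=-\ln\mathbf P\{X>x\}$. The identity $(xf_k)'=(k-x)f_k/2$ gives
$$
xg'(x)=\tfrac12\mathbf E[X-k\mid X>x].
$$
For $0<z<1/2$, Jensen's inequality gives
$$
z\,\mathbf E[X-k\mid X>x]\le g(x)+\ln\mathbf Ee^{z(X-k)}\le g(x)+\frac{kz^2}{1-2z}.
$$
Taking $1/z=2+\sqrt{k/g(x)}$, we get $xg'(x)\le\sqrt{kg(x)}+g(x)$. Integration from $x/(1+t)$ to $x$ now shows that
$$
\mathbf P\{(1+t)X>x\}\le M\,\mathbf P\{X>x\}\qquad\text{if }g(x)\le G. \tag{21}
$$

First consider an index $j$ with $g(x_j)>G$. Applying (21) at the point where $g=G$ gives $\mathbf P^{(t)}\{S_j>x_j\}\le Me^{-G}$. All such indices together contribute at most $NMe^{-G}$.

Let $\mathcal I$ be the set of remaining indices, and assume it is not empty. Partition $\mathbb R^n$ into cells $V_j$, $j\in\mathcal I$, according to the smallest index in $\mathcal I$ that maximizes $S_j/x_j$. Multiplying the coordinates in $B_j$ by $b\ge1$ multiplies $S_j$ by $b^2$, and every other $S_i$ by at most $b^2$. So this operation maps $V_j$ into itself.

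Under $\mathbf P_0$, condition on the coordinates outside $B_j$ and on the direction of the vector $(y_i)_{i\in B_j}$. Then $S_j$ still has the $\chi_k^2$ distribution, and $V_j$ becomes a half-line of values of $S_j$ with some left endpoint $z_0\le\infty$.

If $z_0\ge x_j$, the events $V_j\cap\{(1+t)S_j>x_j\}$ and $V_j\cap\{S_j>x_j\}$ have the same conditional probability. If $z_0<x_j$, the second event is $\{S_j>x_j\}$, and (21) applies. Averaging over the condition, we get
$$
\mathbf P_0\big(V_j\cap\{(1+t)S_j>x_j\}\big)\le M\,\mathbf P_0\big(V_j\cap\{S_j>x_j\}\big).
$$
Summation over $j\in\mathcal I$ gives
$$
\mathbf P^{(t)}\Big(\bigcup_{j\in\mathcal I}\{S_j>x_j\}\Big)\le M\,\mathbf P_0(\mathcal A^c).
$$
Adding the two contributions proves the lemma. $\triangle$
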